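# Probabilistic Recursive Feasibility in Motion Planning: Non-Gaussian Predictions and Asymptotically Minimax Gaussian Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance-constrained planner can become infeasible when its obstacle predictions are updated. Sung et al. (2026) prevent this with probability $1-\gamma$ for an ideal Gaussian predictor. For a random-walk obstacle and horizon $T$, their margins reach about $\sqrt{2T}$ times the nominal margin. We give a shrinking-horizon planner with the same safety and feasibility guarantees for non-reacting obstacles of any distribution, provided the predictor returns the true conditional law. In the Gaussian case, its safe sets contain theirs at every step. We also find the smallest worst-case factor by which nominal Gaussian margins must be inflated to keep the safe sets nested with probability $1-\gamma$. As $T\to\infty$, with fixed tolerances and uniform risk allocation, this factor tends to $\sqrt2$ for predictors of state dimension $o(\ln T)$, and to $\sqrt3$ once dimension $32\ln T$ or more is allowed. Our planner attains both limits.

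## 1. Introduction

A vehicle that moves among uncertain obstacles must revise its plan as observations arrive. Chance-constrained Model Predictive Control (MPC) asks each new plan to be safe with high probability under the latest prediction. An update can make this requirement impossible to meet. The planner therefore needs an extra margin, and a large margin can rule out the maneuver from the start.

Existing methods differ in which requirement they relax. Stamouli et al. (2024) take the union of past conformal safe sets. They obtain sure recursive feasibility for arbitrary predictors, but their safety probability is an average over the mission and is not conditioned on the latest observations. Yan et al. (2018), Wang and Gros (2021), and Bartos et al. (2025) reset the risk budget from the updated risk of the previous plan, so the budget can exceed the original tolerance. Ren et al. (2024) keep the current chance constraint, but assume that predicted means move slowly relative to the decrease in covariance.

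Another option is to keep the current chance constraint and accept a small probability of infeasibility, as in the probabilistic resolvability of Ono (2012). The closest work to ours is the Probabilistic Recursively Feasible MPC (PRF-MPC) of Sung et al. (2026), which does this for moving obstacles. It needs Gaussian predictions, or mixtures whose set of modes does not grow, and it adds one margin for each future update. We know of no earlier result on how much margin this guarantee requires.

We intersect the union of past safe sets, as used by Stamouli et al., with the current nominal safe set. We analyze the result through the martingale property of conditional risk, which also underlies the work of Wang and Gros, and the maximal inequality of Ville (1939). For an exact predictor and non-reacting obstacles, our contributions are the following.

- We prove the guarantee of PRF-MPC without a Gaussian or Markov assumption. In the Gaussian case, our safe sets contain those of PRF-MPC on every sample path (Theorem 1).
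- We show that the asymptotically minimax inflation of Gaussian margins for nested safe sets is $\sqrt2$ in low dimension and $\sqrt3$ in high dimension. Margins that depend only on covariances, like those of PRF-MPC, need a factor of at least $(1-o(1))\sqrt T$ on a random walk (Theorem 2).
- For a joint chance constraint of level $\epsilon$ and arbitrary collision sets, we show that an initial plan of risk $\epsilon\gamma$ suffices for every horizon. This level is best possible among risk-budget planners (Theorem 3).

*Notation:* We write $\mathbb Z_{a:b}=\{a,\dots,b\}$. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$ and $z(a)=\bar\Phi^{-1}(a)$. Recall that $z(a)^2\sim2\ln(1/a)$ as $a\to0$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a vector, $|\cdot|$ is the Euclidean norm. Inequalities between arrays are entrywise.

## 2. Problem Statement

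### 2.1 Shrinking-Horizon Safe Planning

Fix $T\ge2$ and tolerances $\epsilon,\gamma\in(0,1/2)$, and set
$$\bar\epsilon=\epsilon/T,\qquad N=T(T-1)/2,\qquad \bar\gamma=\gamma/N,\qquad \Gamma=z(\bar\epsilon).$$
The ego vehicle obeys
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U. \tag{1}$$
It is safe at time $t$ if $h_t(x_t)+Y_t\le0$, where $h_t$ is a known function and $Y_t$ is a real random variable. For an obstacle at position $O_t$, the tangent constraint of Sung et al. is the case $h_t(x)=m_t^\top x+r|m_t|$ and $Y_t=-m_t^\top O_t$.

The information at planning step $\tau$ is $\mathcal F_\tau$, a filtration with $\mathcal F_0$ trivial. For $0\le\tau<t\le T$, define
$$Q_{t|\tau}(a)=\min\{y:\mathbb P(Y_t>y\mid\mathcal F_\tau)\le a\},\qquad B_{t|\tau}=Q_{t|\tau}(\bar\epsilon).$$
A planned state has conditional risk at most $\bar\epsilon$ exactly when $h_t(x_t)+B_{t|\tau}\le0$.

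A *tightening* is an array $b$ of $\mathcal F_\tau$-measurable real variables $b_{t|\tau}\ge B_{t|\tau}$. It defines the MPC problem
$$\min_{u_{\tau:T-1}}\ \mathcal J\quad\text{s.t. (1) and}\quad h_t(x_t)+b_{t|\tau}\le0\quad\forall t\in\mathbb Z_{\tau+1:T}. \tag{2}$$
By Boole's inequality, every feasible plan satisfies
$$\mathbb P\big(h_t(x_t)+Y_t\le0\ \ \forall t>\tau\mid\mathcal F_\tau\big)\ge1-\epsilon. \tag{3}$$
The safe sets are nested on the event
$$\mathsf I(b)=\{b_{t|\tau+1}\le b_{t|\tau}\text{ for all }\tau\le t-2\}.$$
We call $b$ *valid* if $\mathbb P(\mathsf I(b))\ge1-\gamma$. This is the set-inclusion requirement of Sung et al. They prove the first half of the next lemma. The second half shows that validity is also necessary for a guarantee that covers every ego model.

**Lemma 1.** *If (2) is feasible at step 0, then on $\mathsf I(b)$ it is feasible at every step. Conversely, for each $b$ there is an initially feasible instance with linear $f,h_t,\mathcal J$ and convex $\mathcal X,\mathcal U$ that stays feasible only on $\mathsf I(b)$.*

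*Proof.* On $\mathsf I(b)$, the tail of each plan is feasible at the next step.

For the converse, take $x\in\mathbb R^T$, $f(x,u)=x+u$ with $u\ge0$, and $h_t(x)=x^{(t)}$, the $t$-th coordinate. Let $x_0^{(t)}=-b_{t|0}$ and $\mathcal J=-\sum_{i>\tau}\sum_{t\ge i}x_i^{(t)}$. Step $\tau$ is feasible exactly when $x_\tau^{(t)}\le-b_{t|\tau}$ for all $t>\tau$. Every optimal plan then has $x_{\tau+1}^{(t)}=-b_{t|\tau}$ for all $t>\tau$. Hence step $\tau+1$ is feasible exactly when $b_{t|\tau+1}\le b_{t|\tau}$ for all $t\ge\tau+2$. ∎

### 2.2 Assumptions on the Predictions

**Assumption 1 (exact predictor).** The obstacles and the observations are unaffected by the ego inputs. At step $\tau$, the predictor returns the conditional law of the obstacles' future given $\mathcal F_\tau$.

The next assumption is used only where stated. Write $\mu_{t|\tau}=\mathbb E[Y_t\mid\mathcal F_\tau]$ and $\sigma_{t|\tau}=\|Y_t-\mu_{t|\tau}\|$.

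**Assumption 2 (Gaussian of order $n$).** The filtration is generated by observation vectors that are jointly Gaussian with $Y_1,\dots,Y_T$. For each $\tau$, the space
$$V_\tau=\operatorname{span}\{\mu_{t|\tau}-\mu_{t|0}:t>\tau\}\subset L^2$$
has dimension at most $n$.

Under this assumption, $Q_{t|\tau}(a)=\mu_{t|\tau}+z(a)\sigma_{t|\tau}$, and the *nominal margin* is $\Gamma\sigma_{t|\tau}$. A Kalman predictor with an $n$-dimensional state has order $n$. The ideal predictor of Sung et al. is exact, Gaussian, and updated by conditioning on the current obstacle state. It thus describes an observed Gauss–Markov process, and has order $n=\dim O_t$.

### 2.3 Existing Margins and Their Limitation

Let $\Delta_{t,i}=\mu_{t|i+1}-\mu_{t|i}$. PRF-MPC is (2) with the tightening
$$p_{t|\tau}=B_{t|\tau}+\sum_{i=\tau}^{t-2}\max\big\{z(\bar\gamma)\|\Delta_{t,i}\|-\Gamma(\sigma_{t|i}-\sigma_{t|i+1}),\,0\big\}.$$
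Subtracting consecutive entries gives
$$p_{t|s+1}-p_{t|s}\le\Delta_{t,s}-z(\bar\gamma)\|\Delta_{t,s}\|. \tag{4}$$
Each of the $N$ differences is therefore positive with probability at most $\bar\gamma$, so $p$ is valid. This is the main theorem of Sung et al.

Now consider the *random walk* $Y_t=\xi_1+\dots+\xi_t$, where the $\xi_i$ are independent standard normals and $\xi_i$ is observed at step $i$. Whenever $z(\bar\gamma)\ge(\sqrt2-1)\Gamma$, and in particular for large $T$, the sum telescopes to
$$p_{t|\tau}-\mu_{t|\tau}=\Gamma+(t-\tau-1)z(\bar\gamma). \tag{5}$$
At $(t,\tau)=(T,0)$, this is $(1+o(1))\sqrt{2T}$ times the nominal margin $\Gamma\sqrt T$.

## 3. Future Constraint Formulation

### 3.1 The Best Tightening Below a Cap

Let $q$ be a tightening, not necessarily valid, that describes the most conservative constraint we accept at each step. We call it a *cap*. Its *ratchet* is
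$$b^q_{t|\tau}=\max\Big\{B_{t|\tau},\ \min_{s\le\tau}q_{t|s}\Big\}. \tag{6}$$
Define
$$M_{t|s}=\max_{s\le\tau<t}B_{t|\tau},\qquad \mathsf E(q)=\{M_{t|s}\le q_{t|s}\text{ for all }s<t\}.$$
The condition for $s=t-1$ always holds, so only the $N$ pairs with $s\le t-2$ matter.

**Lemma 2.** *We have $B\le b^q\le q$ and $\mathsf I(b^q)=\mathsf E(q)$. Every tightening $b\le q$ satisfies $\mathsf I(b)\subseteq\mathsf E(q)$.*

*Proof.* The inequalities follow from $B\le q$. If $b\le q$, then on $\mathsf I(b)$ we have $B_{t|\tau}\le b_{t|\tau}\le b_{t|s}\le q_{t|s}$ for $s\le\tau<t$. This proves the last claim, which also applies to $b^q$. On $\mathsf E(q)$, formula (6) reduces to the running minimum, which is nonincreasing. ∎

Thus a valid tightening below $q$ exists if and only if $\mathbb P(\mathsf E(q))\ge1-\gamma$, and in that case the ratchet is one.

### 3.2 Bounding Future Constraints

**Lemma 3.** *Under Assumption 1, the following hold.*

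*(i) For $\delta\in(0,1)$, $\ \mathbb P\big(M_{t|s}>Q_{t|s}(\bar\epsilon\delta)\big)\le\delta$.*

*(ii) For every cap $q$, $\ \mathbb P(\mathsf E(q)^c)\le\bar\epsilon^{-1}\,\mathbb P(Y_t>q_{t|s}\text{ for some pair }s\le t-2)$.*

*Proof.* For any event $U$, the process $\mathbb P(U\mid\mathcal F_\tau)$ is a nonnegative martingale. By Ville's inequality, it ever exceeds $\bar\epsilon$ with probability at most $\mathbb P(U)/\bar\epsilon$.

If $y$ is $\mathcal F_s$-measurable and $\tau\ge s$, then $B_{t|\tau}>y$ implies $\mathbb P(Y_t>y\mid\mathcal F_\tau)>\bar\epsilon$. For (i), take $U=\{Y_t>Q_{t|s}(\bar\epsilon\delta)\}$, which has probability at most $\bar\epsilon\delta$. For (ii), take $U$ to be the event on the right-hand side. ∎

A union bound in (ii) pays for $N\approx T^2/2$ prediction errors. The next lemma shows that, for a predictor of low order, these errors fall into only $T^{1+o(1)}$ clusters, however the variances evolve. For $\eta\in(0,1]$, put
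$$K=(T+1)\lceil\log_2(T+1)\rceil\,(1+4/\eta)^{\max\{n,3\}}.$$

**Lemma 4.** *Under Assumption 2, there is a set of at most $K$ centered variables of norm at most 1, jointly Gaussian with the model, such that every standardized error*
$$v_{t,s}=(Y_t-\mu_{t|s})/\sigma_{t|s}\qquad(s<t,\ \sigma_{t|s}>0)$$
*is within $L^2$ distance $\eta$ of the set.*

The proof is in Appendix A.1.

## 4. Recursively Feasible Planning

### 4.1 Ratchet MPC

*Ratchet MPC* is problem (2) with $b=b^q$. It stores one running minimum per future time. Its optimization problem differs from the nominal one only in the constant terms of the constraints.

**Theorem 1.** *Let Assumption 1 hold, and choose the cap in one of the following ways.*

*(a) For any obstacle distribution, let $q_{t|s}=Q_{t|s}(\bar\epsilon\bar\gamma)$ for $s\le t-2$, and $q_{t|t-1}=B_{t|t-1}$.*

*(b) Under Assumption 2, let $\lambda=z(\bar\epsilon\bar\gamma)$ and*
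$$q_{t|s}=\min\{p_{t|s},\ \mu_{t|s}+\lambda\sigma_{t|s}\}. \tag{7}$$

*(c) Under Assumption 2, and provided that $T2^ne^{-3z(\bar\gamma)^2/8}\le\gamma/2$, use (7) with any $\eta\in(0,1]$ and*
$$\lambda=z\Big(\frac{\bar\epsilon\gamma}{4K}\Big)+\eta\,z\Big(\frac{\bar\epsilon\gamma}{4N}\Big). \tag{8}$$

*Then $b^q$ is valid. Hence, if Ratchet MPC is feasible at step 0, it is feasible at all steps with probability at least $1-\gamma$, and every plan it returns satisfies (3). In cases (b) and (c), $b^q\le p$ on every sample path, so each of its safe sets contains that of PRF-MPC.*

*Proof.* In each case $q\ge B$. By Lemmas 1 and 2, it suffices to show that $\mathbb P(\mathsf E(q)^c)\le\gamma$.

(a) Apply Lemma 3(i) with $\delta=\bar\gamma$ to each of the $N$ pairs.

(b) Suppose $\mathsf E(q)$ fails for some $t$, and let $s$ be the largest index with $M_{t|s}>q_{t|s}$. Then $s\le t-2$. Since $B_{t|s}\le q_{t|s}$, we have $M_{t|s+1}>q_{t|s}$. Since $s$ is maximal, $M_{t|s+1}\le q_{t|s+1}\le p_{t|s+1}$. Hence $\mathsf E(q)^c$ is covered by the $N$ events
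$$D_{t,s}=\{q_{t|s}<M_{t|s+1}\le p_{t|s+1}\}.$$
The two terms in (7) differ by a deterministic amount. If the first is the minimum, then $D_{t,s}\subseteq\{p_{t|s+1}>p_{t|s}\}$, which has probability at most $\bar\gamma$ by (4). Otherwise $q_{t|s}=Q_{t|s}(\bar\epsilon\bar\gamma)$, and Lemma 3(i) gives the same bound. Summing over the pairs proves the claim.

(c) Put $q'=\mu+\lambda\sigma$. By Lemma 2,
$$\mathsf E(q)=\mathsf E(p)\cap\mathsf E(q')\supseteq\mathsf I(p)\cap\mathsf E(q').$$
We show that each of the last two events fails with probability at most $\gamma/2$.

Let $a=\bar\epsilon\gamma/4$. Write each $v_{t,s}$ with $s\le t-2$ as a member of the set in Lemma 4 plus a centered Gaussian remainder of norm at most $\eta$. Outside an event of probability at most $2a$, all members are at most $z(a/K)$ and all remainders are at most $\eta z(a/N)$. Then $Y_t\le q'_{t|s}$ for all these pairs. Pairs with $\sigma_{t|s}=0$ satisfy $Y_t=q'_{t|s}$ almost surely. Lemma 3(ii) now gives $\mathbb P(\mathsf E(q')^c)\le2a/\bar\epsilon=\gamma/2$.

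Next, fix $s$. The variables $\Delta_{t,s}$, $t\ge s+2$, lie in the image of $V_{s+1}$ under $w\mapsto w-\mathbb E[w\mid\mathcal F_s]$. An orthonormal basis of this image is a standard Gaussian vector $g$ of dimension at most $n$, and $\Delta_{t,s}\le\|\Delta_{t,s}\|\,|g|$. By (4), if $p_{t|s+1}>p_{t|s}$ for some $t$, then $|g|>z(\bar\gamma)$. Since $\mathbb E e^{3|g|^2/8}\le2^n$, this has probability at most $2^ne^{-3z(\bar\gamma)^2/8}$. Summing over $s$ gives $\mathbb P(\mathsf I(p)^c)\le\gamma/2$. ∎

### 4.2 Optimality of the Margins

Let $\Lambda_n(T)$ be the infimum of all $\lambda$ such that every Gaussian environment of order $n\ge1$ has a valid tightening $b\le\mu+\lambda\sigma$. The tightening may depend on the model and on the entire history. The ratio $\Lambda_n(T)/\Gamma$ is the minimax inflation of the nominal margins. Put
$$\zeta=\Phi^{-1}\big((1-\gamma)^{1/(T-1)}\big).$$

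**Theorem 2.** *Let Assumption 1 hold, and fix $\epsilon$ and $\gamma$.*

*(a) As $T\to\infty$, with $n=n(T)$,*
$$\frac{\Lambda_n(T)}{\Gamma}\longrightarrow\begin{cases}\sqrt2&\text{if }n=o(\ln T),\\ \sqrt3&\text{if }n\ge32\ln T.\end{cases}$$
*The planners of Theorem 1(c) and 1(b), respectively, attain these limits. The random walk alone forces the lower bound $\sqrt2$.*

*(b) On the random walk, every valid tightening $b_{t|\tau}=\mu_{t|\tau}+d_{t|\tau}$ with deterministic $d$ satisfies*
$$d_{T|0}\ge\Gamma+(T-1)\zeta=(1+o(1))\sqrt T\cdot\Gamma\sigma_{T|0}.$$

*(c) Replace $\bar\gamma$ in Theorem 1(a) by some $\delta\in(0,1)$. If every environment has a valid tightening below the resulting cap, then $\delta\le\bar\gamma/(1-\gamma)$.*

The proof is in Appendix A.2. Part (b) shows that no retuning of the constants in PRF-MPC gives a bounded inflation factor.

### 4.3 Joint Chance Constraints

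We now drop the scalar constraint and the allocation of risk over time. Let $O_t$ collect the states of all obstacles, and let $C_t$ be any measurable collision set. The remaining risk of a plan $\pi=(x_t)_t$ is
$$R_\tau(\pi)=\mathbb P\big((x_t,O_t)\in C_t\text{ for some }t>\tau\mid\mathcal F_\tau\big).$$
Fix $\delta_0,\dots,\delta_{T-2}\in[0,1]$ and $\delta_{T-1}=1$. At step $\tau$, choose an $\mathcal F_\tau$-measurable plan $\pi_\tau$ that satisfies (1) and
$$R_\tau(\pi_\tau)\le\beta_\tau:=\min\big\{\epsilon,\max\{\epsilon\delta_\tau,X_\tau\}\big\}, \tag{9}$$
where $X_0=0$ and $X_\tau=R_\tau(\pi_{\tau-1})$. This is the undiscounted budget update of Wang and Gros (2021), with a floor and a ceiling added.

**Theorem 3.** *Let Assumption 1 hold, and let (9) be feasible at step 0. Then every plan has conditional joint risk at most $\epsilon$, and all steps are feasible with probability at least*
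$$\prod_{\tau=0}^{T-2}(1-\delta_\tau).$$
*No cost-minimizing planner with adapted budgets $\beta_\tau\in[\epsilon\delta_\tau,\epsilon]$ guarantees a larger probability on all initially feasible instances.*

In particular, take $\delta_0=\gamma$ and $\delta_1=\dots=\delta_{T-2}=0$. An initial plan of risk $\epsilon\gamma$ then gives probability $1-\gamma$, however often the planner replans.

*Proof.* The risk bound follows from $\beta_\tau\le\epsilon$. Let $A_\tau$ be the event that $X_0,\dots,X_\tau$ are defined and at most $\epsilon$. On $A_\tau$, all steps up to $\tau$ are feasible, because the tail of each previous plan satisfies (9). On the same event, the tower property gives
$$\mathbb E[X_{\tau+1}\mid\mathcal F_\tau]\le R_\tau(\pi_\tau)\le\max\{\epsilon\delta_\tau,X_\tau\}.$$
Set $W_\tau=1-X_\tau/\epsilon$ on $A_\tau$, and $W_\tau=0$ elsewhere. On $A_\tau$ we have $W_{\tau+1}\ge1-X_{\tau+1}/\epsilon$, so
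$$\mathbb E[W_{\tau+1}\mid\mathcal F_\tau]\ge\min\{1-\delta_\tau,W_\tau\}\ge(1-\delta_\tau)W_\tau.$$
Off $A_\tau$ both sides vanish. Hence $\mathbb P(A_{T-1})\ge\mathbb EW_{T-1}\ge\prod_{\tau=0}^{T-2}(1-\delta_\tau)$. Sharpness is proved in Appendix A.3. ∎

*Remark 1 (inexact predictors).* Lemmas 1 and 2 hold pathwise, so they apply when $B$ is the array of quantiles reported by any fixed predictor. Fix positive adapted scales $w_{t|s}$, and score a run by
$$S=\max_{s<t}\,(M_{t|s}-B_{t|s})/w_{t|s}.$$
Take $L\ge1/\gamma-1$ calibration runs that are exchangeable with the test run. Let $\theta$ be their $\lceil(1-\gamma)(L+1)\rceil$-th smallest score, and set $q=B+\theta w$. Then $\mathsf E(q)=\{S\le\theta\}$. By the split conformal rank argument (Vovk et al., 2005), used here with a normalized maximum score as in Stamouli et al. (2024), this event has probability at least $1-\gamma$ over calibration and test runs. Recursive feasibility therefore does not need an ideal predictor. The plans then satisfy the predictor's latest chance constraint, which need not be the true one.

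## 5. Case Study

### 5.1 Settings

We evaluate the margin formulas on the lane-change model of Sung et al. We report no closed-loop simulations. Their obstacle has independent Gaussian velocities, so its deviation in any fixed direction is a scaled random walk. Their parameters $T=9$, $\epsilon=0.05$, and $\gamma=0.1$ give $\Gamma\approx2.539$, $z(\bar\gamma)\approx2.773$, and $z(\bar\epsilon\bar\gamma)\approx4.167$.

### 5.2 Results

Table 1 lists $b_{t|\tau}-\mu_{t|\tau}$ in units of the one-step standard deviation. The PRF-MPC column is (5). The last column is the cap of Theorem 1(b), which equals the ratchet's margin at $\tau=0$ and bounds it afterwards.

**Table 1.** Margins for the same safety and feasibility guarantees.

| $T$ | $t-\tau$ | Nominal (no feasibility guarantee) | PRF-MPC | Ratchet MPC |
|---|---|---|---|---|
| 9 | 1 | 2.5 | 2.5 | 2.5 |
| 9 | 2 | 3.6 | 5.3 | 5.3 |
| 9 | 3 | 4.4 | 8.1 | 7.2 |
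| 9 | 5 | 5.7 | 13.6 | 9.3 |
| 9 | 9 | 7.6 | 24.7 | 12.5 |
| 100 | 100 | 32.9 | 409.7 | 56.1 |

For $T=9$, the largest excess over the nominal margin falls from 17.1 to 4.9. The choice (8) improves on Theorem 1(b) only for much longer horizons. Its role is to identify the limit in Theorem 2.

## 6. Conclusion

For an exact predictor and non-reacting obstacles, a ratchet on the constraints gives probabilistic recursive feasibility for every obstacle distribution while enforcing the latest chance constraint. For Gauss–Markov obstacles of fixed dimension, it contains the safe sets of PRF-MPC and attains the asymptotically minimax inflation factor $\sqrt2$.

Our lower bounds concern guarantees that hold for every ego model, so a particular agile vehicle may need less margin. We have not determined the minimax factor for $n\sim c\ln T$ with $0<c<32$.

## References

Bartos, M., Didier, A., Sieber, J., Köhler, J., and Zeilinger, M.N. (2025). Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469.

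Ono, M. (2012). Joint chance-constrained model predictive control with probabilistic resolvability. *American Control Conference*, 435–441.

Ren, K., Chen, C., Sung, H., Ahn, H., Mitchell, I.M., and Kamgarpour, M. (2024). Recursively feasible chance-constrained model predictive control under Gaussian mixture model uncertainty. *IEEE Transactions on Control Systems Technology*, 33(4), 1193–1206.

Stamouli, C., Lindemann, L., and Pappas, G.J. (2024). Recursively feasible shrinking-horizon MPC in dynamic environments with conformal prediction guarantees. *Learning for Dynamics and Control*, 1330–1342.

Sung, H., Ham, H., Park, J., Ren, K., and Ahn, H. (2026). Probabilistic recursively feasible motion planning under uncertain environments. arXiv:2605.19015.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

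Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, K. and Gros, S. (2021). Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints. *IEEE Conference on Decision and Control*. arXiv:2110.04570.

Yan, S., Goulart, P., and Cannon, M. (2018). Stochastic model predictive control with discounted probabilistic constraints. *European Control Conference*, 1003–1008.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

Split $\mathbb Z_{0:T}$ into a left and a right half of nearly equal size, and repeat until all blocks are singletons. Each index belongs to at most $\lceil\log_2(T+1)\rceil$ blocks that are split. Each pair $s<t$ is separated in exactly one block, with $s$ in its left half and $t$ in its right half.

It therefore suffices to cover the pairs separated in one block with at most $(1+4/\eta)^{\max\{n,3\}}$ variables per index of that block. Let $c$ be the last index of the left half, so that $s\le c<t$. We have the orthogonal decomposition
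$$Y_t-\mu_{t|s}=(Y_t-\mu_{t|c})+(\mu_{t|c}-\mu_{t|s}).$$

*Case 1: $\sigma_{t|c}\le\eta\sigma_{t|s}/2$.* Then $v_{t,s}$ is within $\eta/2$ of $(\mu_{t|c}-\mu_{t|s})/\sigma_{t|s}$. This variable lies in the unit ball of
$$\{w-\mathbb E[w\mid\mathcal F_s]:w\in V_c\},$$
a space of dimension at most $n$ that does not depend on $t$. The unit ball of an $n$-dimensional Euclidean space contains an $\alpha$-net of size at most $(1+2/\alpha)^n$ (Vershynin, 2018, Corollary 4.2.13). With $\alpha=\eta/2$, this covers all pairs of Case 1 using at most $(1+4/\eta)^n$ variables per left index $s$.

*Case 2: $\sigma_{t|c}>\eta\sigma_{t|s}/2$.* Fix $t$. The numbers $\ell_s=\ln(\sigma_{t|s}^2/\sigma_{t|c}^2)$ lie in $[0,2\ln(2/\eta))$. Group the indices $s$ by the value of $\lfloor\ell_s/\eta^2\rfloor$. The number of groups is at most
$$1+2\eta^{-2}\ln(2/\eta)\le(1+4/\eta)^3.$$
For $s<s'$, orthogonality gives $\mathbb E[v_{t,s}v_{t,s'}]=\sigma_{t|s'}/\sigma_{t|s}$. Within one group, therefore,
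$$\|v_{t,s}-v_{t,s'}\|^2\le2-2e^{-\eta^2/2}\le\eta^2.$$
One representative from each group covers all pairs of Case 2, using at most $(1+4/\eta)^3$ variables per right index $t$. ∎

### A.2 Proof of Theorem 2

As $T\to\infty$, we have $\Gamma^2\sim\zeta^2\sim2\ln T$, $z(\bar\gamma)^2\sim4\ln T$, and $z(\bar\epsilon\bar\gamma)^2\sim6\ln T$.

*(a), upper bounds.* Theorem 1(b) gives $\Lambda_n(T)\le z(\bar\epsilon\bar\gamma)\sim\sqrt3\,\Gamma$ for every $n$.

Now let $n=o(\ln T)$. Then $T2^ne^{-3z(\bar\gamma)^2/8}=T^{-1/2+o(1)}$, so Theorem 1(c) applies for large $T$. Choose $\eta=\max\{n,3\}/\ln T$, which tends to zero. We have
$$\max\{n,3\}\ln(1+4/\eta)=\eta\ln(1+4/\eta)\,\ln T=o(\ln T),$$
so $K=T^{1+o(1)}$. The first term of (8) is asymptotic to $\sqrt{4\ln T}$, and the second is $o(\sqrt{\ln T})$. Hence $\lambda\sim\sqrt2\,\Gamma$.

*(a), lower bound $\sqrt2$.* Suppose a valid $b\le\mu+\lambda\sigma$ exists. By Lemma 2, with probability at least $1-\gamma$,
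$$B_{t|i}\le\mu_{t|i-1}+\lambda\sigma_{t|i-1}\qquad\text{for all }1\le i<t\le T. \tag{10}$$
On the random walk, the cases $t=i+1$ read $\xi_i+\Gamma\le\sqrt2\lambda$ for $i\in\mathbb Z_{1:T-1}$. These events are independent, so $\Phi(\sqrt2\lambda-\Gamma)^{T-1}\ge1-\gamma$. Therefore $\lambda\ge(\Gamma+\zeta)/\sqrt2\sim\sqrt2\,\Gamma$. The random walk has order 1, so this bound holds for every $n$.

*(a), lower bound $\sqrt3$.* Let $n\ge32\ln T$. By Hoeffding's inequality, a uniform element of $\{\pm n^{-1/2}\}^n$ has inner product above $1/4$ with a given unit vector with probability at most $e^{-n/32}\le1/T$. We can thus choose unit vectors $a_1,\dots,a_T$, one after another, with $a_t^\top a_{t'}\le1/4$ for $t\ne t'$.

Let $\xi_i$ be independent standard Gaussian vectors in $\mathbb R^n$, with $\xi_i$ observed at step $i$. Put $\rho=1/\sqrt3$ and
$$Z_\tau=\sqrt{1-\rho^2}\sum_{i=1}^{\tau}\rho^{i-1}\xi_i,\qquad Y_t=a_t^\top\big(Z_{t-1}+\rho^{t-1}\xi_t\big).$$
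For $\tau<t$, we have $\mu_{t|\tau}=a_t^\top Z_\tau$ and $\sigma_{t|\tau}=\rho^\tau$. The model has order $n$, and (10) becomes
$$\sqrt{2/3}\,\max_{i<t}a_t^\top\xi_i+\Gamma/\sqrt3\le\lambda. \tag{11}$$

Fix $\theta\in(10/3,4)$, and let $y=\sqrt{\theta\ln T}$ and $k=\lfloor T/2\rfloor$. For $t\ne t'$, the variance of $(a_t+a_{t'})^\top\xi_i$ is at most $5/2$. Both $a_t^\top\xi_i$ and $a_{t'}^\top\xi_i$ therefore exceed $y$ with probability at most $e^{-4y^2/5}$. Bonferroni's inequality gives
$$\mathbb P\Big(\max_{t>k}a_t^\top\xi_i>y\Big)\ge(T-k)\bar\Phi(y)-T^{2-4\theta/5}=T^{1-\theta/2-o(1)},$$
where the last step uses $\theta>10/3$.

These events are independent over $i\in\mathbb Z_{1:k}$, and $kT^{1-\theta/2-o(1)}\to\infty$ because $\theta<4$. So the maximum in (11) exceeds $y$ with probability tending to one. For large $T$, this forces $\lambda\ge\sqrt{2/3}\,y+\Gamma/\sqrt3$. Letting $\theta\uparrow4$ gives
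$$\liminf_{T\to\infty}\Lambda_n(T)/\Gamma\ge2/\sqrt3+1/\sqrt3=\sqrt3.$$

*(b).* On $\mathsf I(b)$, we have $\xi_{\tau+1}\le d_{T|\tau}-d_{T|\tau+1}$ for all $\tau\in\mathbb Z_{0:T-2}$. Independence and the concavity of $\ln\Phi$ give
$$1-\gamma\le\prod_{\tau=0}^{T-2}\Phi(d_{T|\tau}-d_{T|\tau+1})\le\Phi\Big(\frac{d_{T|0}-d_{T|T-1}}{T-1}\Big)^{T-1}.$$
Since $b\ge B$ implies $d_{T|T-1}\ge\Gamma$, the bound follows.

*(c).* Fix $a\in(\bar\epsilon,1)$. Take independent Bernoulli variables $G_{t,i}$, $1\le i\le t\le T$, with $G_{t,i}$ observed at step $i$. Their means are $\delta\bar\epsilon/a$ for $i<t$, and $a$ for $i=t$. Let $H_t$ be the first $i<t$ with $G_{t,i}=1$, and let $H_t=t$ if there is none. Set
$$Y_t=G_{t,t}\,(t-H_t). \tag{12}$$
Let $s\le t-2$. On $\{H_t>s\}$, we have $\mathbb P(Y_t>t-s-2\mid\mathcal F_s)=\delta\bar\epsilon$, so $q_{t|s}\le t-s-2$. On $\{H_t=s+1\}$, we have $B_{t|s+1}=t-s-1$, because $a>\bar\epsilon$.

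Hence $\mathsf E(q)$ requires all $N$ variables $G_{t,i}$ with $i<t$ to vanish. Lemma 2 gives $1-\gamma\le(1-\delta\bar\epsilon/a)^N$. Letting $a\downarrow\bar\epsilon$ yields $N\delta\le-\ln(1-\gamma)\le\gamma/(1-\gamma)$. ∎

### A.3 Sharpness in Theorem 3

Fix $a\in(\epsilon,1)$. Use (12) for $t=T$ only, with $\mathbb EG_{T,T}=a$ and $\mathbb EG_{T,s+1}=\delta_s\epsilon/a$ for $s\le T-2$. Take the scalar system $x_{t+1}=x_t+u_t$ with $u_t\ge0$, $x_0=-T$, and cost $-\sum_tx_t$. A collision occurs only at time $T$, when $x_T+Y_T>0$. Staying at $x_0$ has zero risk, so step 0 is feasible.

For any budget $\beta_\tau\in[\epsilon\delta_\tau,\epsilon]$, the risk constraint is $x_T\le-b_\tau$, where
$$b_\tau=\min\{y:\mathbb P(Y_T>y\mid\mathcal F_\tau)\le\beta_\tau\}.$$
Whenever step $\tau$ is feasible, the optimal plan sets $x_{\tau+1}=-b_\tau$.

As in the proof of Theorem 2(c), on $\{H_T=s+1\}$ with $s\le T-2$ we have $b_s\le T-s-2$ and $b_{s+1}=T-s-1$. The state cannot decrease, so feasibility is lost by step $s+1$. All steps are therefore feasible with probability at most $\prod_{s=0}^{T-2}(1-\delta_s\epsilon/a)$, which tends to the bound of Theorem 3 as $a\downarrow\epsilon$. ∎
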